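\documentclass[onecolumn,amsmath,amssymb,10pt,a4paper]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}[1]{\par\medskip\noindent{\em #1.}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Intrinsic noise and slow power-law forgetting purify regular equilibria of stable matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sampling noise sustains oscillations in game dynamical learning, and keeps a pair of players away from a mixed Nash equilibrium. We prove that in populations the same noise can produce the equilibrium. Each of $n$ agents per player role observes private Poisson batches of moves, forgets them according to a power law with exponent $\gamma$, and plays a best or logit reply. Let $0<\gamma<1/2$, and take any stable matrix game with a regular equilibrium. This class contains almost every two-player zero-sum game. Then, almost surely, current aggregate play is eventually within $O(1/n)$ of the equilibrium, while all but a bounded number of agents play nearly pure strategies. The range of exponents is exact: in matching pennies with pure best replies the conclusion fails for perfect memory, for $1/2\le\gamma\le1$, and for exponential forgetting. Each of these stable games also has an open neighbourhood, independent of $n$, in which the error at large times is $O(n^{-1}\ln n)$ with probability $1-O(1/n)$.
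\end{abstract}

\maketitle

Random fluctuations can change the long-time behaviour of a learning process qualitatively. Galla \cite{galla} showed that two players who adapt to finite batches of each other's moves sustain oscillations about a mixed equilibrium, and he expected imperfect sampling to make Nash equilibria harder to learn. His model, which builds on \cite{camerer,sato}, also exposes a dilemma. Memory loss damps the cycles, but it generally displaces the fixed point from the equilibrium. Without memory loss the strategies drift to the boundary \cite{bailey}, and in games such as matching pennies they cannot converge \cite{dandrea}.

Here we ask whether agents this simple can nevertheless come to play a mixed equilibrium, period by period and not merely on average over time. We read the equilibrium as Nash did in his mass-action interpretation, as a distribution of pure strategies in a population \cite{nash}. The standard route to such an outcome adds payoff shocks \cite{harsanyi,fk}, and in zero-sum games learning then converges to an equilibrium of the perturbed game \cite{hs02}. Population versions with private beliefs lead to the same perturbed limits \cite{ft,hu}. Exact convergence is known for purpose-built algorithms \cite{dp,zhang,cheng}. The closest precursors of our mechanism are Hopkins' observation that aggregation over dispersed beliefs can stabilise mixed equilibria \cite{hopkins}, and the sorting of learners into pure equilibria of market entry games \cite{duffy}. None of these results gives global convergence of current play to Nash equilibrium for plain best or logit replies in general zero-sum games.

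We place the learners of \cite{galla} in populations of size $n$, give them private Poisson batches, and replace exponential forgetting by a power law, a form familiar from experiments on human memory \cite{wixted}. For exponents $0<\gamma<1/2$ and stable games with a regular equilibrium, we prove that the agents sort themselves into the equilibrium proportions up to a {\em bounded number of individuals}. By comparison, $n$ agents who knew the equilibrium and randomised independently would miss it by about $\sqrt n$ individuals. No step size or response sensitivity has to be tuned. All limits $t\to\infty$ are taken at fixed $n$.

Consider finitely many populations $a$, each of $n$ agents, with disjoint finite action sets $S_a$. An aggregate state $x$ lies in the product $\Delta$ of the simplices over the $S_a$, and action $i$ earns $(Mx)_i$. A two-player game corresponds to two populations and a block off-diagonal matrix $M$. A symmetric game can also be played within one population. The game is {\em stable} \cite{hs09} if
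\be\label{eq:stable}
(x-y)\cdot M(x-y)\le\varepsilon|x-y|^2\qquad(x,y\in\Delta)
\ee
holds with $\varepsilon=0$. Zero-sum games, zero-sum network games and congestion games with increasing affine costs are stable.

Let $x^*$ be a Nash equilibrium. We call the actions in its support {\em used}, and write $p_a$ for their number in $S_a$. Let $E$ be the space of vectors which are supported on the used actions and sum to zero in each population, and let $P$ be the orthogonal projection onto $E$. The equilibrium is {\em regular} if every unused action earns strictly less at $x^*$ than the used actions of its population, and $PM$ is invertible on $E$. A regular equilibrium persists, with the same support, under small changes of $M$. Almost every two-player zero-sum game has a unique equilibrium, and uniqueness implies the strict inequalities \cite{bks}. It also implies invertibility, since a null vector would give a segment of equilibria.

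In period $t=0,1,\dots$ agent $\nu$ uses a strategy $x^\nu(t)$, and $x(t)\in\Delta$ collects the population averages of these strategies. The agent observes action $j$ a number $\kappa^\nu_j(t)$ of times. Given the past and the current strategies, these numbers are independent Poisson variables with means $Nx_j(t)$, so that $N>0$ is the mean batch size. The valuations are
\be\label{eq:q}
q^\nu(t)=\frac1N\sum_{s=0}^{t-1}w_{t-1-s}\,M\kappa^\nu(s),\qquad w_k=\prod_{j=1}^k(1-\lambda_j).
\ee
Here $\lambda_j$ is the rate of memory loss at age $j$. It is constant in \cite{galla}. Unless stated otherwise we take
\be\label{eq:lambda}
\lambda_j=\gamma/j,
\ee
so that $w_k$ is of order $k^{-\gamma}$ when $\gamma<1$. Strategies may depend on the past in any way, subject to
\be\label{eq:choice}
x^\nu(t)\cdot q^\nu(t)\ge\max_{i\in S_a}q^\nu_i(t)-\delta_0
\ee
for some constant $\delta_0$, where $a$ is the agent's population. This covers best replies with arbitrary tie-breaking, and the logit rule $x_i\propto e^{\Gamma q_i}$ with $\delta_0=\Gamma^{-1}\ln|S_a|$. It also allows individual sensitivities and arbitrary initial valuations. We measure the error by
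\[
d_a(t)=\frac n2\sum_{i\in S_a}|x_i(t)-x_i^*|,
\]
the number of agents, possibly fractional, who would have to switch to reach the equilibrium.

\stmt{Theorem 1}{\em Let $0<\gamma<1/2$, and let $M$ be stable with a regular equilibrium $x^*$. For every $n$, every $N>0$ and all rules obeying (\ref{eq:choice}),
\be\label{eq:as}
\limsup_{t\to\infty}d_a(t)\le\frac{9p_a}{\gamma(1-2\gamma)}\quad\mbox{almost surely},
\ee
and for every $\eta>0$
\be\label{eq:prob}
\lim_{t\to\infty}\Prob\big(d_a(t)>p_a-1+\eta\big)=0.
\ee
Both bounds also hold for the number of agents of population $a$ whose strategy is further than a given positive distance from every pure strategy.}
\medskip

For pure strategies the constant in (\ref{eq:prob}) is optimal up to a factor four, because $d_a\ge p_a/4$ whenever $nx_i^*\in\mathbb Z+\frac12$ for all used actions. Private noise is essential. With exact observations, identical agents playing pure best replies would always act in unison. The next result shows that $0<\gamma<1/2$ is exactly the part of $[0,1]$ in which an almost sure bound independent of $n$ holds.

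\stmt{Theorem 2}{\em Let two populations of odd size $n$ play matching pennies with pure best replies, and let $N>0$. Suppose that $\gamma=0$, or $1/2\le\gamma\le1$, or that $\lambda_j=\lambda\in[0,1]$ is constant. Then, almost surely, there are infinitely many periods in which an entire population plays the same action. Thus $\limsup_t\max_ad_a(t)=n/2$.}
\medskip

Among two-player games, stability is destroyed by typical perturbations of the payoffs. The sorting survives them.

\stmt{Theorem 3}{\em Fix $0<\gamma<1/2$, $N>0$ and a stable game $M_0$ with a regular equilibrium. There are a neighbourhood of $M_0$ in the space of all matrices and a constant $C$ with the following property. For every $M$ in the neighbourhood, every $n\ge2$ and all rules obeying (\ref{eq:choice}),
\[
\limsup_{t\to\infty}\Prob\big(\max_ad_a(t)>C\ln n\big)\le C/n.
\]
Here $d_a$ is measured from the equilibrium of $M$ which continues that of $M_0$.}
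\medskip

The idea is as follows. For $\gamma<1/2$ the private sampling errors grow without bound and separate the agents. For $\gamma>0$ the common part of the valuations is damped, and relaxes much faster than these errors change. It therefore acts as a price which allocates the agents to the actions in the proportions $x^*$, and few agents can be indifferent at any one price.

Until the proof of Theorem 2 we assume $0<\gamma<1/2$, and put $\alpha=1-\gamma$ and $h=1/2-\gamma$. Constants implied by $\lesssim$ and $\asymp$ may depend on $\gamma$, $N$, the game (locally uniformly) and constants implied in hypotheses, but not on $n$ or on time. The symbols $O(\cdot)$ and $o(\cdot)$ refer to large times, and may depend on $n$, $\delta_0$ and the realisation.

The memory kernel has generating function $\sum_kw_ku^k=(1-u)^{-\alpha}$. Write $(1-u)^\alpha=1-\sum_{k\ge1}c_ku^k$. The $c_k$ are positive, decreasing and sum to one, and their tails $\tau_k=\sum_{j>k}c_j$ have generating function $(1-u)^{-\gamma}$. Hence
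\be\label{eq:kernel}
w_k\asymp(k+1)^{-\gamma},\quad w_k-w_{k+1}\lesssim(k+1)^{-1-\gamma},\quad\tau_k\asymp(k+1)^{-\alpha},\quad\sum_{j=0}^kw_j\tau_{k-j}=1.
\ee
With $w_k=0$ for $k<0$, it follows that for $j\ge1$
\be\label{eq:sums}
\sum_k|w_k-w_{k-j}|\lesssim j^\alpha,\qquad\sum_k(w_k-w_{k-j})^2\lesssim j^{2h},\qquad\sum_kc_k\min(k,j)\lesssim j^\gamma.
\ee
For a bounded sequence $(z_t)_{t\le T}$ define the fractional difference $Dz_t=\sum_{k\ge1}c_k(z_t-z_{t-k})$. On sequences which vanish in the remote past, $D$ is the inverse of the convolution $z\mapsto w*z$. The last bound in (\ref{eq:sums}) gives, for every interval $J$ of times,
\be\label{eq:mean}
\Big|\sum_{t\in J}Dz_t\Big|\lesssim|J|^\gamma\sup_t|z_t|.
\ee

The damping is expressed by a deterministic lemma. It starts from the convexity inequality for fractional derivatives \cite{cordoba,alikhanov}, which also underlies the multipliers of \cite{zames}. Best replies are discontinuous, so the discretisation error in that inequality is as large as the damping. We overcome this by averaging on a well-chosen time scale. Call $v$ a {\em $\delta$-subgradient} of $V$ at $z$ if $V(y)\ge V(z)+v\cdot(y-z)-\delta$ for all $y$ in the domain of $V$.

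\stmt{Lemma 1}{\em Let $V$ be convex, with $V(0)=0$ and Lipschitz constant $\lesssim1$, on a convex set containing $0$ and the points $z_t$, $t\le T$. Let $m\ge1$ and $H\ge4^m$ be integers, and let $0<\theta\le1$, $0\le B\le H^\alpha$ and $\delta,\varepsilon\ge0$. Assume that $|z_t|\le B$ for $t\le T-H$. For $T-3H<t\le T$ assume that $v_t$ is a $\delta$-subgradient of $V$ at $z_t$ and that $|v_t|+|Dz_t|\lesssim1$. For every interval $J$ of such times assume
\be\label{eq:hyp}
\Big(\sum_{t\in J}v_t\Big)\cdot\Big(\sum_{t\in J}Dz_t\Big)\lesssim\varepsilon|J|^2,\qquad\Big|\sum_{t\in J}v_t\Big|\lesssim\theta H.
\ee
Then $V(z_T)\lesssim B\theta^\gamma+H^\alpha(\varepsilon+m^{-1/2})+4^m\delta$.}

\prf{Proof}We first choose the time scale. Put $T_0=T-3H$. Applying $D$ to $z\,{\bf 1}_{t>T_0}$ gives, for $t>T_0$,
\[
z_t=\sum_{T_0<s\le t}w_{t-s}f_s,\qquad f_s=Dz_s+\sum_{r\le T_0}c_{s-r}z_r,\qquad|f_s|\lesssim1+B(s-T_0)^{-\alpha}.
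\]
The terms with $s\le T_0+H/2$ have $\sum|f_s|\lesssim H$. On $[T-2H,T]$ their contribution to $z$ therefore changes by $\lesssim H^{-\gamma}$ per step. The remaining terms form a sequence $f'$ with $|f'_s|\lesssim1$ and length at most $3H$. By (\ref{eq:sums}), $|z_t-z_{t-j}|\lesssim j^\alpha$ on $[T-2H,T]$. Define
\[
\omega(L)^2=\max_{1\le j\le L}\frac1H\sum_{t=T-2H+j}^{T}|z_t-z_{t-j}|^2.
\]
The filter $w_k-w_{k-j}$ has symbol $(1-e^{ij\varphi})(1-e^{i\varphi})^{-\alpha}$, so Parseval's identity gives
\[
\frac{\omega(L)^2}{L^{2\alpha}}\lesssim\frac1H\int_{-\pi}^{\pi}\frac{\min(1,L|\varphi|)^2}{(L|\varphi|)^{2\alpha}}\,|\widehat{f'}(\varphi)|^2\,d\varphi+\Big(\frac LH\Big)^{2\gamma}.
\]
The sum of the right-hand side over all powers of two $L\le H$ is $\lesssim1$. At least $m$ of them lie in $[4^{-m}H,2^{-m}H]$. We can thus fix an integer $L$ in this interval with
\be\label{eq:scale}
\omega(L)\lesssim L^\alpha m^{-1/2}.
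\ee
Note also that $L^\alpha\lesssim H^\alpha m^{-1/2}$.

Let a bar denote the average over the last $L$ times, and put $e_t=V(\bar z_t)$ and $I=(T-H,T]$. Average the subgradient inequalities and use Jensen's inequality. For $t\in I$ this shows that $\bar v_t$ is a $\delta_t$-subgradient at $\bar z_t$, where
\[
\delta_t=\delta+\frac CL\sum_{0\le j<L}|z_t-z_{t-j}|\lesssim\delta+L^\alpha.
\]
For $s<t$ we have three lower bounds on $\bar v_t\cdot(\bar z_t-\bar z_s)$:
\[
e_t-e_s-C|\bar z_t-\bar z_s|,\qquad e_t-e_s-\delta_t,\qquad e_t-\bar v_t\cdot\bar z_s-\delta_t.
\]
The first is the Lipschitz bound. The others are the subgradient inequality at $y=\bar z_s$ and at $y=0$. We use the first for $s\in I$ with $t-s\le L$, the second for the other $s\in I$, and the third for $s\le T-H$. Multiply by $c_{t-s}$ and sum over $s$. Since $\bar v_t\cdot D\bar z_t\lesssim\varepsilon$ by (\ref{eq:hyp}), we obtain for $t=T-H+k\in I$
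\be\label{eq:sub}
D(e{\bf 1}_I)_t\le C\varepsilon+r_t+\tau_{k-1}\delta_t+\bar v_t\cdot b_t,
\ee
where
\[
r_t=C\sum_{j\le L}c_j|\bar z_t-\bar z_{t-j}|+\tau_L\delta_t,\qquad b_t=\sum_{s\le T-H}c_{t-s}\bar z_s.
\]

Now multiply (\ref{eq:sub}) by $w_{T-t}$ and sum over $I$. The left side becomes $e_T$, which is within $CL^\alpha$ of $V(z_T)$. The first term on the right contributes $\lesssim\varepsilon H^\alpha$. The third contributes $\lesssim\delta+L^\alpha$, by the identity in (\ref{eq:kernel}). Since $\bar z_t-\bar z_{t-1}=(z_t-z_{t-L})/L$, the root mean square of $r_t$ over $I$ is $\lesssim L^{-\alpha}(\omega(L)+\delta)$. The Cauchy--Schwarz inequality and (\ref{eq:scale}) bound the contribution of $r_t$ by a constant times $H^\alpha m^{-1/2}+4^m\delta$.

It remains to show that $\sum_{t\in I}w_{T-t}\,\bar v_t\cdot b_t\lesssim B\theta^\gamma$. We have $|b_t|\le B\tau_{k-1}$ and $|b_{t+1}-b_t|\le Bc_k$. The sum is always $\lesssim B$, so assume $\theta<1/4$. The terms with $k\le\theta H$ contribute $\lesssim B\theta^\gamma$. Those with $H-k+1\le\theta H$ contribute $\lesssim B\theta^\alpha\le B\theta^\gamma$. On the remaining range, treating $k\le H/2$ and $k>H/2$ separately, the maximum and the total variation of $w_{T-t}b_t$ are
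\[
\lesssim BH^{-\gamma}(\theta H)^{-\alpha}+B(\theta H)^{-\gamma}H^{-\alpha}\lesssim B\theta^{-\alpha}/H.
\]
Sums of $\bar v_t$ over intervals are $\lesssim\theta H$ in norm. Summation by parts gives $B\theta^{1-\alpha}=B\theta^\gamma$.\done

From now on $M$ has a regular equilibrium and satisfies (\ref{eq:stable}).

\stmt{Corollary}{\em Let $B,\delta\ge1$, let $m\ge1$ be an integer, and put $H=\lceil(Bm^{1/4})^{1/\alpha}\rceil$. Let $V$ be convex, with Lipschitz constant $\lesssim1$, on the ball of radius $B$ about $z^*$ in $E$, and let this ball contain $z_t$ for all $t\le T$. For $T-3H<t\le T$ let $v_t\in E$ be a $\delta$-subgradient at $z_t$, with $|v_t|\lesssim1$ and $|Dz_t-PMv_t|\le1/m$. Then}
\be\label{eq:cor}
V(z_T)-V(z^*)\lesssim B\big(m^{-\gamma/4}+\varepsilon m^{1/4}\big)+4^m\delta.
\ee

\prf{Proof}If $H<4^m$, then $B<4^m$ and the Lipschitz bound suffices. Otherwise translate so that $z^*=0$ and $V(0)=0$. Since $PM$ is invertible, (\ref{eq:mean}) gives $|\sum_Jv_t|\lesssim BH^\gamma+H/m\lesssim m^{-1/4}H$. Apply Lemma 1 with $\theta=m^{-1/4}$ and with $\varepsilon+1/m$ in place of $\varepsilon$.\done

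We turn to the private sampling errors
\[
G^\nu(t)=\sum_{s=0}^{t-1}w_{t-1-s}\,M\big(\kappa^\nu(s)/N-x(s)\big),
\]
which vanish for $t\le0$. Realise the counts $\kappa^\nu_j$ as the successive increments of independent unit Poisson processes along the clocks $N\sum_{s\le t}x_j(s)$. Let $\tilde G^\nu$ be built from the same Poisson processes, with $x(s)$ replaced by $x^*$ both in the clocks and in the centring. The $\tilde G^\nu$ are independent across agents. Each is a weighted sum of i.i.d.\ vectors with covariance $M\,{\rm diag}(x^*)M^{\top}/N$.

This covariance is positive definite on $E$. Indeed, if $u\in E$ and $M^{\top}u$ vanishes on the used actions, then $u\perp PME=E$. For distinct used actions $i,j$ of one population, the Berry--Esseen theorem therefore gives
\be\label{eq:be}
\sup_y\Prob\big(|\tilde G^\nu_i(T)-\tilde G^\nu_j(T)-y|\le s\big)\lesssim(s+1)T^{-h}.
\ee

\stmt{Lemma 2}{\em (i) For every $\eta>0$, almost surely for all large $T$ and all $0\le s<t\le T$,
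\be\label{eq:holder}
|G^\nu(t)-G^\nu(s)|\le T^h(\ln T)^\eta\big((t-s)/T\big)^{h/2}.
\ee
The second moment of $T^{-h}\max_{t\le T}|\tilde G^\nu(t)|$ is $\lesssim1$.

(ii) If $\sum_{s\le t}(x(s)-x^*)=O(t^{2/3})$ almost surely, then $G^\nu(t)-\tilde G^\nu(t)=O(t^{3h/4})$ almost surely.}

\prf{Proof}The centred counts are martingale differences with uniformly bounded moments of every order. Burkholder's inequality and (\ref{eq:sums}) bound the $L^b$ norm of $G^\nu(t)-G^\nu(s)$ by $C_b(t-s)^h$ for every $b\ge2$, and likewise for $\tilde G^\nu$. Interpolate linearly and rescale to $u\mapsto T^{-h}G^\nu(Tu)$ on $[0,1]$. By Kolmogorov's criterion, the H\"older seminorm of order $h/2$ has all moments bounded uniformly in $T$. Markov's inequality and the Borel--Cantelli lemma along powers of two give (i).

In (ii) the two clocks differ by $O(t^{2/3})$ up to time $t$. By Chernoff's bound and Borel--Cantelli, a compensated Poisson process varies by at most $t^{1/3+o(1)}$ over all subintervals of $[0,N(t+1)]$ of that length. The partial sums of the two sequences of centred counts thus differ by at most $t^{1/3+o(1)}$. By summation by parts, observations of age at least $t^{2/3}$ contribute at most $t^{-2\gamma/3+1/3+o(1)}=t^{2h/3+o(1)}$ to $G^\nu-\tilde G^\nu$. Younger observations contribute to each process a term of $L^b$ norm at most $C_bt^{2h/3}$ for every $b$. This term too is almost surely at most $t^{2h/3+o(1)}$.\done

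\prf{Proof of Theorem 1}In Steps 1 and 2 we allow $M$ to lie in a small neighbourhood of a stable game with a regular equilibrium, so that (\ref{eq:stable}) holds with small $\varepsilon$. The neighbourhood does not depend on $n$ or $\delta_0$.

{\em Step 1: unused actions disappear.} Set $x(t)=0$ for $t<0$, $X=w*x$ and $W_t=\sum_{k\le t}w_k\asymp t^\alpha$. By (\ref{eq:sums}), $q^\nu(t)=MX_t+G^\nu(t)+O(1)$. Let $\pi_i\ge0$ be the payoff lost by playing $i$ instead of a best reply at $x^*$, so that $\pi\cdot x=(x^*-x)\cdot Mx^*$ on $\Delta$. On the cone over $\Delta$ put
\[
V(X)=\max_{y\in\Delta}\,(y-x^*)\cdot MX+\pi\cdot X.
\]
Both terms are nonnegative. If both vanish at $x\in\Delta$, then $x-x^*\in E$ and $PM(x-x^*)=0$, so $x=x^*$.

Put $v_t=M^{\top}(x(t)-x^*)+\pi$ for $t\ge0$, and $v_t=0$ for $t<0$. By (\ref{eq:choice}) and (\ref{eq:holder}), $v_t$ is a $\delta$-subgradient at $X_t$ for all $t\le T$, with $\delta=o(T^\alpha)$. Suppose an interval $J$ contains $k$ nonnegative times, on which $x(t)$ has average $y$. Since $DX_t=x(t)$, the product in (\ref{eq:hyp}) equals $k^2(y-x^*)\cdot M(y-x^*)\lesssim\varepsilon|J|^2$. Apply Lemma 1 to $X$ with $H=T+1$, $B=0$ and $\theta=1$. Letting $T\to\infty$ and then $m\to\infty$ gives
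\[
\limsup_{T\to\infty}V(X_T/W_T)\lesssim\varepsilon.
\]
If the neighbourhood is small, compactness shows that $X_T/W_T$ is eventually so close to $x^*$ that the unused actions are worse by a fixed margin. In every agent's valuations they then trail by an amount of order $T^\alpha$. By (\ref{eq:choice}) they are played with probability $O(T^{-\alpha})$.

{\em Step 2: the common signal is no larger than the noise.} For the analysis, move the mass which each agent puts on unused actions to its best used action. Call the resulting aggregate $x'(t)$, and now define
\[
v_t=x'(t)-x^*\in E,\qquad z=PM(w*v),
\]
with $v_t=0$ for $t<0$. Then $Dz_t=PMv_t$. By Step 1 and the identity in (\ref{eq:kernel}), $w*(x-x')$ is bounded. On the used actions of its population, $q^\nu(t)$ therefore equals $z_t+G^\nu(t)$ up to a common constant and a bounded error. So there is an almost surely finite $\Lambda\ge1$ such that every modified strategy is optimal for $z_t+G^\nu(t)$, among the used actions, to within $\Lambda$.

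For a family of vectors $g=(g^\nu)$ define
\be\label{eq:V}
V_g(z)=\frac1n\sum_\nu\max_i\,(z+g^\nu)_i-x^*\cdot z,
\ee
where $i$ runs over the used actions of the population of $\nu$. This function is convex, has Lipschitz constant $\lesssim1$, and satisfies $V_g(z)=V_g(Pz)$. On $E$ we have $V_0(z)\gtrsim|z|$. For $t\ge0$, the vector $v_t$ is a $\delta$-subgradient of $V_g$ at $z_t$ with
\be\label{eq:delta}
\delta\lesssim\Lambda+\frac1n\sum_\nu|G^\nu(t)-g^\nu|.
\ee
For $g=0$ this also holds at negative times.

Let $B_T=\max_{t\le T}|z_t|$. Apply the Corollary to $V_0$, with $z^*=0$ and $B=\max(1,B_T)$, at the time when this maximum is attained. Choose $m$ large, and then the neighbourhood so small that the first term in (\ref{eq:cor}) can be absorbed on the left. This gives
\be\label{eq:apriori}
B_T\lesssim\Lambda+\frac1n\sum_\nu\max_{t\le T}|G^\nu(t)|.
\ee
Hence $B_T=O(T^h(\ln T)^\eta)$ for every $\eta>0$. By (\ref{eq:mean}) and Step 1, $\sum_{s\le T}(x(s)-x^*)=O(T^{1/2}(\ln T)^\eta)$, the sum being over $s\ge0$. Thus Lemma 2(ii) applies.

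{\em Step 3: the common signal tracks a minimiser.} Now let $\varepsilon=0$, fix $\eta<\gamma/8$, and freeze the errors at $g^\nu=G^\nu(T)$. A minimiser $z^*\in E$ of $V_g$ has $|z^*|\lesssim\max_\nu|g^\nu|$. For large $T$ the Corollary can therefore be used with $B=T^h(\ln T)^\eta$ and with the largest $m$ such that $4^m\le T^{h/8}$. Because $h/\alpha<1/2$, its window has length $3H\le T^{1/2}$. By (\ref{eq:holder}) and (\ref{eq:delta}) we may take $\delta=O(T^{3h/4}(\ln T)^\eta)$. Almost surely, then,
\be\label{eq:track}
V_g(z_T)-\min V_g=O\big(T^h(\ln T)^{\eta-\gamma/4}\big)=o(\sigma_T),\qquad\sigma_T=T^h(\ln T)^{-\gamma/8}.
\ee

{\em Step 4: only marginal agents cause errors.} Call $\nu$ {\em marginal} at time $T$ if its two best used actions under $z_T+G^\nu(T)$ differ in value by at most $\sigma_T$. Let $\mu(T)$ be the number of marginal agents in population $a$. Each of the other agents plays its best used action with probability $1-o(1)$.

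Let $A\subset S_a$ be a set of used actions, and let $n_A$ count the non-marginal agents whose best action lies in $A$. Lower the coordinates of $z_T$ in $A$ by $\sigma_T$. This lowers the maximum in (\ref{eq:V}) by $\sigma_T$ for each of these $n_A$ agents, and raises it for no agent. So $V_g$ changes by at most $\sigma_T(x^*(A)-n_A/n)$. By (\ref{eq:track}), $n_A\le nx^*(A)+o(1)$. Since $n\sum_{i\in A}x_i(T)\le n_A+\mu(T)+o(1)$, maximising over $A$ gives
\be\label{eq:dmu}
d_a(T)\le\mu(T)+o(1)\quad\mbox{almost surely}.
\ee

{\em Step 5: few agents are marginal.} Regard each marginal agent as an edge joining its two best actions. Any $p_a$ such edges on $p_a$ vertices contain a cycle $i_1,\dots,i_r,i_{r+1}=i_1$, with $r\ge2$, carried by distinct agents $\nu_1,\dots,\nu_r$. This is the familiar cycle argument for transportation problems. Along the cycle $z_T$ cancels, and
\be\label{eq:cycle}
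\Big|\sum_{s=1}^r\big(G^{\nu_s}_{i_s}(T)-G^{\nu_s}_{i_{s+1}}(T)\big)\Big|\le p_a\sigma_T.
\ee
By Lemma 2(ii), for large $T$ this implies the same inequality for $\tilde G$ with twice the right-hand side. For a given cycle that event has probability $O((\ln T)^{-\gamma/8})$, by independence and (\ref{eq:be}). The number of possible cycles does not depend on $T$. Hence $\Prob(\mu(T)\ge p_a)\to0$, and (\ref{eq:prob}) follows from (\ref{eq:dmu}).

For (\ref{eq:as}) let $K=\lfloor9/(\gamma(1-2\gamma))\rfloor$, so that $K>8/\gamma+8/h$. Cover $[2^k,2^{k+1}]$ by a grid of $O(k^{\gamma/h})$ times with spacing at most $2^kk^{-\gamma/h}$. By (\ref{eq:holder}), moving $T$ to the nearest grid point changes each $G^\nu$ by $o(\sigma_T)$. If $\mu(T)\ge Kp_a$, there are $K$ cycles carried by disjoint sets of agents. For large $k$ each satisfies (\ref{eq:cycle}) for $\tilde G$ at the grid point, up to a constant factor on the right. For given cycles these $K$ events are independent. The probability that this occurs anywhere on the grid is thus $O(k^{\gamma/h-K\gamma/8})$, which is summable. Almost surely $\mu(T)<Kp_a$ for all large $T$, which proves (\ref{eq:as}). The last assertion of the theorem follows because non-marginal agents are asymptotically pure.\done

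For $\varepsilon>0$ the parameter $m$ cannot be sent to infinity in (\ref{eq:cor}). We use instead that, for large $n$, the function $V_g$ is nearly quadratic about its minimum.

\prf{Proof of Theorem 3}Steps 1 and 2 remain available. We may assume that $n$ is large, and we put $\rho=n^{-1}\ln n$. By (\ref{eq:apriori}), Lemma 2 and Chebyshev's inequality for the independent $\tilde G^\nu$, we have $B_T\lesssim T^h$ with probability at least $1-C/n-o(1)$.

By Lemma 2(ii) and the central limit theorem, the vectors $T^{-h}G^\nu(T)$ converge jointly in law to independent Gaussian vectors $g^\nu$, nondegenerate on $E$. For each $T$ couple the two families so that their difference tends to zero in probability. Fix $\beta<1$. By (\ref{eq:holder}) and (\ref{eq:delta}), outside an event of vanishing probability, $v_t$ is an $o(1)$-subgradient of $V_g$ at $T^{-h}z_t$ for all $t\in[T-T^\beta,T]$.

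The mean $F$ of $V_g$ is smooth and coercive on $E$. Its Hessian is positive definite there, because in each population it is a graph Laplacian whose weights are the positive densities of ties for the maximum. Let $f(\zeta)$ be the subgradient of $V_g$ at $\zeta$ obtained by breaking ties in a fixed order. Then $f_i(\zeta)+x_i^*$ is the empirical frequency of the event $A_i(\zeta)$ that $i$ is an agent's best used action.

We use the Vapnik--Chervonenkis inequality for relative deviations \cite[Theorem 5.1]{bbl}. For a class of events of fixed VC dimension it states that, with probability at least $1-1/n$, every empirical frequency in a sample of size $n$ is within $C(\sqrt{\rho\,\Prob(A)}+\rho)$ of the probability $\Prob(A)$. Apply it to the events $A_i(\zeta)$ and $A_i(\zeta)\setminus A_i(\zeta')$. These are Boolean combinations of boundedly many half-spaces, and the latter have probability $\lesssim|\zeta-\zeta'|$. With probability at least $1-C/n$, for all $\zeta,\zeta'$,
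\be\label{eq:vc}
|(f-\nabla F)(\zeta)|\lesssim\sqrt\rho,\qquad|(f-\nabla F)(\zeta)-(f-\nabla F)(\zeta')|\lesssim\sqrt{\rho|\zeta-\zeta'|}+\rho.
\ee
We work on the intersection of these events. The first bound places a minimiser $\zeta^*\in E$ of $V_g$ in a fixed ball. So $|T^{-h}z_t-\zeta^*|\le R_0$ for all $t\le T$, with $R_0$ independent of $n$. Since $V_g$ is polyhedral, $0$ is a convex combination of values of $f$ arbitrarily near $\zeta^*$. The second bound then gives $|f(\zeta^*)|\lesssim\rho$. Using it again and integrating along rays, we find for $s=|\zeta-\zeta^*|\le2R_0$ that
\be\label{eq:quad}
|f(\zeta)|\lesssim s+\rho,\qquad V_g(\zeta)-V_g(\zeta^*)\ge c\,s^2-C_1\rho s,
\ee
with $c,C_1>0$ independent of $n$.

Let $4C_1\rho/c\le R\le R_0$ and $1/2<\beta'<\beta<1$. Suppose that
\be\label{eq:ind}
|T^{-h}z_t-\zeta^*|\le R\qquad\mbox{for }T-T^\beta\le t\le T.
\ee
We claim that, for large $T$, the same holds with $R/2$ and $\beta'$. By (\ref{eq:quad}), $V_g$ has Lipschitz constant $\lesssim R$ on the ball of radius $2R$ about $\zeta^*$. Testing the subgradient inequality at distance $R$ in the direction of $v_t$ gives $|v_t|\lesssim R$ on the window in (\ref{eq:ind}).

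Put $y_t=(z_t-T^h\zeta^*)/R$ on this window and $y_t=0$ before it. For $t\ge T-T^\beta/2$ we have $Dy_t-PMv_t/R=O(T^{h-\alpha\beta})=o(1)$. Apply the Corollary to $y_t$, $v_t/R$ and the function $y\mapsto T^hR^{-2}V_g(\zeta^*+RT^{-h}y)$, on the ball of radius $B=T^h$ about $0$. Here $m$ is fixed, $\delta=o(T^h)$ and $H=o(T^{1/2})$. For $T-T^{\beta'}\le t\le T$ the result is
\[
V_g(T^{-h}z_t)-V_g(\zeta^*)\lesssim R^2\big(m^{-\gamma/4}+\varepsilon m^{1/4}+o(1)\big).
\]
Choose $m$, and then the neighbourhood of $M_0$, so that the left side is at most $cR^2/8$ for large $T$. Neither choice depends on $n$ or $R$. If $s>R/2$, then (\ref{eq:quad}) gives a value of at least $cs^2/2>cR^2/8$. This proves the claim.

Start from $R_0$ and repeat the claim with decreasing exponents in $(1/2,1)$. After a number of halvings independent of $T$, (\ref{eq:ind}) holds with $R=4C_1\rho/c$. Then $|v_T|\lesssim\rho$, and Step 1 gives $d_a(T)\lesssim\ln n+o(1)$.\done

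\prf{Proof of Theorem 2}Label the actions $\pm1$, and let population $X$ seek a match and population $Y$ a mismatch. Let $Q^\nu(t)$ be half the difference between an agent's valuations of $+1$ and $-1$, so that the agent plays the sign of $Q^\nu$. Write $m_X,m_Y$ for the mean actions. The term added to $Q^\nu$ by one batch has conditional mean $m_Y$ in population $X$ and $-m_X$ in population $Y$, and conditional variance $1/N$. Constants in this proof may depend on $n$.

Suppose first that $\gamma\ge1/2$ or $\lambda>0$, so that $\sum_{k\le t}w_k^2=O(\ln t)$. Let $\hat Q^\nu$ be the part of $Q^\nu(t+1)$ due to periods before $t$. Differences of the $\hat Q^\nu$ within $X$ are weighted martingale sums with second moment $O(\ln t)$. Call $t$ {\em good} if they are all at most $(\ln t)^{2/3}$. The probability of this tends to one. Hence, almost surely, at least half the periods are good in infinitely many blocks $[2^k,2^{k+1})$.

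Let $t$ be good. If all $\hat Q^\nu$ in $X$ have the same strict sign, then empty batches make $X$ unanimous in the next period. Otherwise all $|\hat Q^\nu|\le(\ln t)^{2/3}$. Then $X$ becomes unanimous if each of its agents sees the majority action of $Y$ exactly $\lfloor N(\ln t)^{2/3}\rfloor+1$ times, and does not see the other action. In both cases the conditional probability is at least $\exp(-C(\ln t)^{2/3}\ln\ln t)\ge t^{-1/2}$ for large $t$. These probabilities have an infinite sum, and the conditional Borel--Cantelli lemma gives the assertion.

It remains to treat $w_k\equiv1$. Condition on any history, and consider the next $T$ periods under a tilted law. In it the agents of $X$ see action $j$ of $Y$ at a rate multiplied by $1+\vartheta j\,{\rm sgn}(m_X)$, where $\vartheta=K/\sqrt T\le1/2$. The likelihood ratio has second moment $e^{nNK^2}$. Put $U=n^{-1}\sum_\nu|Q^\nu|$, summed over both populations. By convexity, the tilted drift of $U$ is at least
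\[
m_X\big(m_Y+\vartheta\,{\rm sgn}(m_X)\big)-m_Ym_X=\vartheta|m_X|\ge\vartheta/n,
\]
because $n$ is odd. The martingale part of $U$, and the differences $Q^\nu-Q^{\nu'}$ within each population, are martingales whose increments have variance bounded independently of $K$. Take $T$ large, depending on the history. With tilted probability at least $1/2$, all these differences are then at most $C\sqrt T$ at the end, while $U\ge(K/n-C)\sqrt T$. If neither population were unanimous, every $|Q^\nu|$ would be at most $C\sqrt T$, and so $U\le2C\sqrt T$. This is impossible for $K>3nC$.

By the Cauchy--Schwarz inequality, future unanimity has probability at least $\frac14e^{-nNK^2}$ under the original law, after every history. L\'evy's zero--one law shows that it occurs infinitely often.\done

The two games studied in \cite{galla} illustrate the results. The prisoner's dilemma with payoffs $a_{CC}=3$, $a_{CD}=0$, $a_{DC}=5$, $a_{DD}=1$ is stable when played within one population, and defection is a regular equilibrium. Exponential forgetting leaves a positive rate of cooperation under the logit rule. With (\ref{eq:lambda}) and $0<\gamma<1/2$, Step 1 shows that this rate is $O(t^{\gamma-1})$. In rock-paper-scissors, (\ref{eq:prob}) says that with probability tending to one each population is within $2+\eta$ agents of an even three-way split, whatever its size. The same holds for the zero-sum variants with payoffs for ties, in which deterministic learning is chaotic \cite{sato}.

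The effect of intrinsic noise on learning thus depends on how agents forget. With exponential forgetting or perfect memory, a finite population can return to collective swings forever. With a power law of exponent $0<\gamma<1/2$, private sampling errors take over the role of Harsanyi's payoff shocks in stable games with a regular equilibrium, and they leave no lasting distortion beyond $O(1/n)$. A version in probability, with a logarithmic loss, holds on an open set of games. Our proofs give no useful bound on the time needed for the sorting. They also leave open batches of fixed size, equilibria which are not regular, and games far from the stable class.

\end{document}
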